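# Exact Generalization Rates for Optimized Aggregation of Feature Attributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature attributions can be improved by choosing a convex combination of $k$ methods that minimizes a quality metric estimated from $m$ evaluations. Decker et al. (2024) bounded the gap to the best combination by $O(\sqrt{\log(k/\delta)/m})$, with a constant that grows with the dimension of the metric. We determine the worst-case gap of their estimator up to universal constants, jointly in $k$, $m$, the confidence level $\delta$ and the best attainable metric value. The rate is dimension-free. It also sharpens the known worst-case and small-loss bounds for least squares over a convex hull. When a very good combination exists, the estimator is suboptimal by a logarithmic factor, regardless of how ties are broken. We determine the minimax rate as well and attain it with an efficient procedure.

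## 1. Introduction

Different attribution methods often explain the same prediction in different ways. Decker et al. (2024) proposed to combine them with convex weights that optimize a criterion such as robustness or faithfulness. The criterion is an expectation over perturbations, and every perturbation requires new evaluations of the model or the explainers. It therefore matters how many evaluations are needed to find good weights.

Their main result, Theorem 4.3, gives a gap of order $\sqrt{\log(k/\delta)/m}$. Better rates are known in regression, where empirical risk minimization is optimal for convex aggregation in the worst case (Lecué, 2013). That worst case, however, consists of problems in which every combination has a large error. Aggregating explanations is most attractive when some combination has a small error. The available bounds for this situation (Srebro et al., 2010) leave several logarithmic factors undecided.

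In this work, we resolve the whole range between these two situations. Our contributions are as follows:

- We prove a dimension-free bound for the estimator of Decker et al. that adapts to the best attainable metric value and needs fewer assumptions.
- We construct an efficient estimator with a better guarantee. It requires neither that value nor the confidence level.
- We prove matching lower bounds for both results. They show when empirical minimization is optimal and how much it loses otherwise.

## 2. Problem Setup

Fix a prediction and $k\ge2$ attributions $\phi^1,\dots,\phi^k\in[0,1]^d$. Let $\Omega$ be the probability simplex in $\mathbb R^k$, and put $\phi^\omega=\sum_i\omega_i\phi^i$. A *generalized $L2$ metric* in the sense of Decker et al. has the form $\mathcal Q(\phi)=\mathbb E\|\gamma_1\phi-\gamma_2\|^2$, where $\gamma_1\in\mathbb R^{g\times d}$ and $\gamma_2\in\mathbb R^g$ are random and the norm is Euclidean. If $\Gamma\in\mathbb R^{g\times k}$ has columns $\gamma_1\phi^i-\gamma_2$, then
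$$\mathcal Q(\phi^\omega)=\mathbb E\|\Gamma\omega\|^2\qquad(\omega\in\Omega).$$

Our upper bounds use only this representation and the assumption
$$\|\Gamma\mathbf e_i\|^2\le c_2\quad\text{almost surely, for all } i. \tag{1}$$
Thus they also cover squared Average-Sensitivity, where the columns are $\phi^i(x)-\phi^i(x+\varepsilon)$. Fixed nonnegative combinations of metrics are covered by stacking the matrices.

Given independent copies $\Gamma_1,\dots,\Gamma_m$, the estimated weights are
$$\hat\omega\in\arg\min_{\omega\in\Omega}\frac1m\sum_{j=1}^m\|\Gamma_j\omega\|^2 .\tag{2}$$
We write $\mathcal Q^*=\min_{\omega\in\Omega}\mathcal Q(\phi^\omega)$ and study the gap $\mathcal E(\omega)=\mathcal Q(\phi^\omega)-\mathcal Q^*$. The letters $C$ and $c$, without subscripts, denote positive universal constants that may change between occurrences.

## 3. Background and Related Work

### 3.1 Bounding the quality gap

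**Worst-case rates.** Under (1) and $\|\gamma_1\|_1\le c_1$, the proof of Decker et al. gives, with probability at least $1-\delta$,
$$\mathcal E(\hat\omega)\le\max\{4c_1\sqrt{2gc_2},\,5c_2\}\sqrt{\frac{4\log(16k/\delta)}m}.$$
For scalar regression, Tsybakov (2003) identified the optimal rate of convex aggregation. It is $k/m$ for $k\le\sqrt m$ and $\sqrt{\log(ek/\sqrt m)/m}$ otherwise. Lecué (2013) proved that, in the bounded setting, empirical minimization attains it with an additional term $\log(1/\delta)/m$. For arbitrary $g$, the theorem of Puchkin and Zhivotovskiy (2023) gives $Cc_2(k+\log(1/\delta))/m$. These bounds do not improve when $\mathcal Q^*$ is small.

**Small-loss rates.** For $g=1$ and $c_2=1$, Srebro et al. (2010) obtain a gap of order $\sqrt{\mathcal Q^*\kappa}+\kappa$, where $\kappa=(\log k\,\log^3m+\log(1/\delta))/m$. They also show that mirror descent avoids the factor $\log^3m$ in expectation. Vaškevičius and Zhivotovskiy (2023) prove that least squares can be suboptimal in a different problem, where the constraint is a Euclidean ball.

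### 3.2 Comparing empirical and true quadratic forms

When $\mathcal Q^*$ is small, the main difficulty is to bound the empirical quadratic form from below on the $\ell_1$ ball. For $g=1$ this is closely related to the restricted isometry property (Rudelson and Vershynin, 2008; Bourgain, 2014; Haviv and Regev, 2016; Brugiapaglia et al., 2021). Burstein, Iosevich and Krause (2026) recently saved a further logarithm by entropic descent, reaching the lower bound of Błasiok et al. (2019) for Walsh matrices.

Our proof also uses descent of a relative entropy, together with level sets as in Bourgain and in Haviv and Regev. We claim no novelty for the scalar case of this step. Explanation metrics require a version for vector-valued queries with arbitrary covariance and no dependence on $g$, which we prove in full.

## 4. Aggregating Explanations at the Optimal Rate

**Complexity of an aggregation problem.** Three quantities determine the rates.

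**Definition 4.1.** Let
$$L=\log(2k),\qquad \Lambda=\log\big(e+\min\{k,\,m/L\}\big),$$
and, for $n\ge0$,
$$\Psi(k,n)=\begin{cases}k,&k\le\sqrt n,\\[2pt] \sqrt{n\log(ek/\sqrt n)},&k>\sqrt n,\end{cases}$$
with $\Psi(k,0)=0$.

The function $\Psi$ is nondecreasing in $n$, and $\Psi(k,m)/m$ is Tsybakov's rate. Below, its second argument is reduced from $m$ to $m\mathcal Q^*/c_2$.

**Generalization bound for empirical minimization.** Our first result concerns the original estimator.

**Theorem 4.2.** *Assume (1) and let $\delta\in(0,1)$. With probability at least $1-\delta$, every minimizer in (2) satisfies*
$$\mathcal E(\hat\omega)\le Cc_2\min\left\{1,\ \frac{\Psi(k,m\mathcal Q^*/c_2)+L\Lambda+\log(1/\delta)}{m}\right\}.$$

The bound does not involve $c_1$, $g$ or $d$. The term $\Psi$ accounts for the residuals of the best combination. The term $L\Lambda$ accounts for combinations that look good because their errors occur on queries missing from the sample. To control the latter, we encode each combination by a random sequence of multiplicative updates, with one entropy budget shared by all levels of accuracy. All proofs are in Appendix A.

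**Deriving better weights.** The factor $\Lambda$ can be avoided. Rescale so that $c_2=1$, assume $m\ge2$, and put $m_1=\lceil m/2\rceil$.

1. Let $\omega^{a}$ solve (2) on the first $m_1$ evaluations.
2. On the same evaluations, define $\omega^{(1)},\dots,\omega^{(m_1)}\in\Omega$ recursively by
$$\omega^{(j)}\propto\exp\Big(-\eta_j\sum_{i<j}\Gamma_i^T\Gamma_i\omega^{(i)}\Big),\qquad \eta_j=\sqrt{\frac{L}{1+\sum_{i<j}\|\Gamma_i\omega^{(i)}\|^2}},$$
with the exponential taken coordinatewise. Let $\omega^{b}$ be their average.
3. Let $\tilde\omega$ minimize the empirical metric of the remaining evaluations over the segment from $\omega^a$ to $\omega^b$.

Step 2 is the exponentiated gradient method (Kivinen and Warmuth, 1997), with a step size in the style of Auer et al. (2002). Step 3 has a closed form and resembles the last step of Audibert's (2007) star algorithm. Together they add $O(mgk)$ operations to the quadratic program.

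**Theorem 4.3.** *Assume (1) and let $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\mathcal E(\tilde\omega)\le Cc_2\min\left\{1,\ \frac{\Psi(k,m\mathcal Q^*/c_2)+L+\log(1/\delta)}{m}\right\}.$$

**Matching lower bounds.** Let $\mathcal P(k,q)$ be the class of aggregation problems with $k$ attributions in $[0,1]^d$, for some finite $d$, and a generalized $L2$ metric with $g=c_1=c_2=1$ and $\mathcal Q^*\le q$. An estimator may use the attributions, $m$ independent samples of $(\gamma_1,\gamma_2)$ and additional randomness.

**Theorem 4.4.** *Let $k\ge2$, $m\ge1$, $q\in(0,1]$ and $\delta\in(0,1/8]$.*

*(a) For every estimator $\bar\omega\in\Omega$ there is a problem in $\mathcal P(k,q)$ on which, with probability greater than $\delta$,*
$$\mathcal E(\bar\omega)\ge c\min\left\{1,\ \frac{\Psi(k,mq)+L+\log(1/\delta)}m\right\}.$$

*(b) For every rule that selects a minimizer $\hat\omega$ in (2) there is a problem in $\mathcal P(k,q)$ on which, with probability greater than $\delta$,*
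$$\mathcal E(\hat\omega)\ge c\min\left\{1,\ \frac{\Psi(k,mq)+L\Lambda+\log(1/\delta)}m\right\}.$$

Other values of $c_2$ follow by scaling. Hence Theorem 4.2 gives the exact worst-case rate of empirical minimization, and Theorem 4.3 gives the minimax rate.

## 5. Comparison of Guarantees

**Relation to earlier bounds.** If $L\le m$, then $L\Lambda\le C\Psi(k,m)$. Indeed, for $k\le m$ we have $\Psi(k,m)\ge\sqrt k$, and for $k>m$ we have $\Psi(k,m)\ge\sqrt{mL/2}$. Moreover, $\Psi(k,n)\le\min\{k,\,C(\sqrt{nL}+L)\}$. Up to universal constants, Theorem 4.2 therefore implies each bound for (2) quoted in Section 3.1, for every $g$. Table 1 illustrates the gains.

*Table 1. Order of the guaranteed gap for $k\asymp\sqrt m$, $g=c_1=c_2=1$ and fixed $\delta$.*

| Result | $\mathcal Q^*\le1/m$ | $\mathcal Q^*\le m^{-1/2}$ | $\mathcal Q^*\le1$ |
|---|---|---|---|
| Decker et al. | $\sqrt{\log m/m}$ | $\sqrt{\log m/m}$ | $\sqrt{\log m/m}$ |
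| Lecué; Puchkin and Zhivotovskiy | $m^{-1/2}$ | $m^{-1/2}$ | $m^{-1/2}$ |
| Srebro et al., for (2) | $\log^4m/m$ | $m^{-3/4}\log^2m$ | $m^{-1/2}\log^2m$ |
| **Theorem 4.2** (exact for (2)) | $\log^2m/m$ | $m^{-3/4}\sqrt{\log m}$ | $m^{-1/2}$ |
| **Theorem 4.3** (minimax) | $\log m/m$ | $m^{-3/4}\sqrt{\log m}$ | $m^{-1/2}$ |

**When empirical minimization is optimal.** For $1\le n\le k$ we have $\Psi(k,n)\asymp\sqrt{nL}$. Consequently, for fixed $\delta$ and $\Lambda\to\infty$, the estimator (2) attains the minimax rate on $\mathcal P(k,q)$ exactly when $q\gtrsim L\Lambda^2/m$. For $q\lesssim L/m$ it loses a factor of order $\Lambda$.

## 6. Discussion and Conclusion

We determined how well optimized aggregation generalizes in the worst case and how well any method of choosing weights can do. The two answers differ when a nearly perfect combination exists, and one additional pass over the evaluations closes the difference.

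The results concern rates. The constants are large, and we report no experiments. For a fixed small number of methods, the order $1/m$ already follows from Puchkin and Zhivotovskiy (2023), so the new dependence on $k$ matters most for large collections such as hyperparameter grids. Extending the characterization to unbounded residuals is a natural next step.

## A. Theoretical Proofs

By scaling, assume $c_2=1$. For $v\in\mathbb R^k$ put
$$Q(v)=\mathbb E\|\Gamma v\|^2,\qquad \hat Q(v)=\frac1m\sum_j\|\Gamma_jv\|^2 .$$
Let $B_1$ be the unit $\ell_1$ ball in $\mathbb R^k$, so that $\|\Gamma v\|\le1$ on $B_1$. Fix a minimizer $\omega^*$ of $Q$ on $\Omega$. Its first-order optimality condition gives
$$\mathbb E\langle\Gamma\omega^*,\Gamma(\omega-\omega^*)\rangle\ge0,\qquad Q(\omega-\omega^*)\le\mathcal E(\omega)\le1\qquad(\omega\in\Omega).\tag{3}$$

For $n>0$, define $s_*=k$ if $k\le\sqrt n$, and $s_*=\sqrt{n/\log(ek/\sqrt n)}$ otherwise. Substitution shows that
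$$s_*\le k,\qquad\Psi(k,n)\le n/s_*,\qquad\Psi(k,n)\le s_*\log(ek/s_*)\le2\Psi(k,n).\tag{4}$$
The middle relation is an equality when $k>\sqrt n$.

We use the following published results. Apart from (c), they can be found in Boucheron et al. (2013). Throughout, the $\sigma_j$ are independent uniform signs.

**Theorem A.1.**

(a) *(Bernstein.) If $|X|\le1$ and $\mathbb EX^2\le V$, then with probability at least $1-e^{-t}$ the mean of $m$ independent copies is at most $\mathbb EX+\sqrt{2Vt/m}+t/m$.*

(b) *(Talagrand; Bousquet, 2002.) Consider a separable class of functions with $|f|\le1$ and $\mathbb Ef^2\le V$. Let $Z$ be the supremum of the absolute difference between the true mean and the mean of $m$ independent samples. With probability at least $1-e^{-t}$,*
$$Z\le2\mathbb EZ+\sqrt{2Vt/m}+3t/m.$$

(c) *(Maurer, 2016.) If $h:\mathbb R^g\to\mathbb R$ is $\kappa$-Lipschitz and the $u_j$ are independent and uniform on $\{\pm1\}^g$, then over any bounded set of sequences $(y_j)$,*
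$$\mathbb E\sup\sum_j\sigma_jh(y_j)\le\sqrt2\,\kappa\,\mathbb E\sup\sum_j\langle u_j,y_j\rangle.$$

(d) *(Bounded differences.) If $F$ depends on $N$ independent variables and changes by at most $b$ when one of them changes, then $\log\mathbb Ee^{\lambda(F-\mathbb EF)}\le\lambda^2Nb^2/8$.*

(e) *(Change of measure; Fano.) For probability measures $\rho,\mu$, a bounded function $G$ and an event $A$,*
$$\mathbb E_\rho G\le\mathrm{KL}(\rho\|\mu)+\log\mathbb E_\mu e^G,\qquad \rho(A)\log\frac1{\mu(A)}\le\mathrm{KL}(\rho\|\mu)+\log2.$$

### Generalization Bound

We first describe the encoding. Fix $N>L$ matrices $A_1,\dots,A_N\in\mathbb R^{g\times2k}$ whose columns have norm at most one. Let $\Delta$ be the simplex in $\mathbb R^{2k}$, and put $a_l=2^{-l}$ and $J=\lceil\log_4(N/L)\rceil$.

A *letter* is either a stop symbol, of weight $1/2$, or a pair $(j,u)\in\{1,\dots,N\}\times\{\pm1\}^g$, of weight $2^{-g}/(2N)$. The weight $\mu(z)$ of a word $z$ is the product of the weights of its letters. Let $\mathcal W_l$ be the set of words that end with their $l$-th stop symbol. Then $\mu$ is a probability measure on each $\mathcal W_l$.

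A word determines a point $p(z)\in\Delta$ as follows. Start from the uniform vector $p$. On reading a pair $(j,u)$ preceded by exactly $l-1$ stop symbols, replace $p$ by
$$p_i'\propto p_i\exp\big(\tfrac{a_l}{256}\langle u,A_j\mathbf e_i\rangle\big).$$

**Lemma A.2.** *For every $\omega\in\Delta$ there is a random word in $\mathcal W_J$ whose prefixes $z_l\in\mathcal W_l$, with laws $\rho_l$, satisfy:*

*(i) for each $l\le J$, at most $L$ indices $j$ have $\|A_j(\omega-p(z_l))\|>a_l$;*

*(ii) $\sum_{l\le J}a_l^2\,\mathrm{KL}(\rho_l\|\mu)\le CL\log(e+N/L)$.*

*Proof.* We generate the word letter by letter. Suppose that $l-1$ stop symbols have been written and that the current point is $p$. Let $D=\{j:\|A_j(\omega-p)\|>a_l\}$. If $|D|\le L$, write a stop symbol. This ensures (i).

Otherwise choose $j$ uniformly from $D$. Put $y=A_j(\omega-p)$, $\eta=a_l/256$ and
$$H(u)=\log\sum_ip_i\exp\big(\eta\langle u,A_j(\mathbf e_i-p)\rangle\big).$$
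Let $u$ be uniform on $\{\pm1\}^g$. Jensen's inequality gives $H\ge0$. Since $\|A_j(\mathbf e_i-p)\|\le2$, it also gives $\mathbb EH\le\log\mathbb Ee^H\le2\eta^2$. Hence $\mathbb P(H>64\eta^2)\le1/32$.

Since $\mathbb E\langle u,y\rangle^4\le3\|y\|^4$, the Paley–Zygmund inequality and symmetry give $\mathbb P(\langle u,y\rangle\ge\|y\|/2)\ge3/32$. Thus the set
$$U=\{u:\ \langle u,y\rangle\ge\|y\|/2,\ H(u)\le64\eta^2\}$$
has at least $2^g/16$ elements. Choose $u$ uniformly from $U$ and write $(j,u)$. The resulting update satisfies
$$\mathrm{KL}(\omega\|p)-\mathrm{KL}(\omega\|p')=\eta\langle u,y\rangle-H(u)\ge\frac{\eta a_l}2-64\eta^2=\frac{a_l^2}{1024}.$$
The initial divergence is at most $L$. So the process terminates, and the numbers $\nu_l$ of pairs written at level $l$ always satisfy $\sum_l\nu_la_l^2\le1024L$.

The conditional probability of a written pair is at most $32N/L$ times its weight. For a stop symbol the ratio is $2$. Therefore
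$$\mathrm{KL}(\rho_l\|\mu)\le l\log2+\log(32N/L)\,\mathbb E\sum_{i\le l}\nu_i.$$
Multiply by $a_l^2$, sum over $l$, and use $\sum_{l\ge i}a_l^2=\frac43a_i^2$ to obtain (ii). ∎

**Lemma A.3.** *Fix $\Gamma_1,\dots,\Gamma_N\in\mathbb R^{g\times k}$ with columns of norm at most one. Let $T\subset B_1$ be nonempty, with $\sum_j\|\Gamma_jv\|^2\le R$ on $T$. For $\theta\in(0,1]$,*
$$\mathbb E\sup_{v\in T}\sum_j\sigma_j\|\Gamma_jv\|^2\le\theta R+\frac C\theta L\log(e+N/L).$$

*Proof.* If $N\le L$, the left side is at most $L$. Otherwise use the encoding with $A_j=(\Gamma_j,-\Gamma_j)$.

*Step 1: a fixed word.* For $z\in\mathcal W_l$ with prefixes $z_1,\dots,z_l=z$, define
$$I(z)=\{j:\ \|A_jp(z_l)\|>2a_l,\ \ \|A_jp(z_i)\|\le2a_i\text{ for all }i<l\},$$
$$h_l(y)=\min\{\|y\|,6a_l\}^2,\qquad F(z)=\sup_{\omega\in\Delta}\sum_{j\in I(z)}\sigma_jh_l(A_j\omega).$$
The function $h_l$ is $12a_l$-Lipschitz. Theorem A.1(c) and the subgaussian maximal inequality over the $2k$ vertices of $\Delta$ give
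$$\mathbb EF(z)\le24a_l\sqrt{|I(z)|L}\le12\theta|I(z)|a_l^2+12L/\theta.$$
Changing one sign changes $F(z)$ by at most $72a_l^2$. By Theorem A.1(d) with $\lambda=\theta/a_l^2$, the variable
$$G(z)=\frac\theta{a_l^2}\Big(F(z)-660\,\theta|I(z)|a_l^2-12L/\theta\Big)$$
satisfies $\mathbb Ee^{G(z)}\le1$. Hence $Y_l=\sum_{z\in\mathcal W_l}\mu(z)e^{G(z)}$ satisfies $\mathbb E\log Y_l\le0$.

*Step 2: a fixed vector.* Fix the signs and $v\in T$. Choose $\omega=(\omega^+,\omega^-)\in\Delta$ with $v=\omega^+-\omega^-$, and put $y_j=\Gamma_jv=A_j\omega$. Take the random word of Lemma A.2. Let $D$ be the union of the exceptional sets in (i), so that $|D|\le JL$.

The sets $I(z_l)$ are disjoint. If $j\in I(z_l)\setminus D$, then $a_l<\|y_j\|\le6a_l$. Here the upper bound comes from level $l-1$, or from $\|y_j\|\le1$ when $l=1$. If $j$ lies neither in $D$ nor in any $I(z_l)$, then $\|y_j\|^2\le9a_J^2\le9L/N$. Finally, $0\le h_l(y_j)\le\|y_j\|^2\le1$ for every $j$. It follows that
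$$\sum_j\sigma_j\|y_j\|^2\le\sum_{l\le J}F(z_l)+(J+9)L,\qquad\sum_{l\le J}|I(z_l)|a_l^2\le R+JL.$$

*Step 3: averaging.* Average over the word and apply Theorem A.1(e) to $G$ at each level:
$$\sum_j\sigma_j\|y_j\|^2\le660\,\theta(R+JL)+\frac{12JL}\theta+(J+9)L+\frac1\theta\sum_{l\le J}a_l^2\big(\mathrm{KL}(\rho_l\|\mu)+\log Y_l\big).$$
After inserting Lemma A.2(ii), the right side no longer depends on $v$. Take the supremum over $v$ and the expectation over the signs. Since $J\le C\log(e+N/L)$, replacing $\theta$ by $\theta/660$ proves the claim. ∎

**Lemma A.4.** *For $t>0$, with probability at least $1-e^{-t}$,*
$$\hat Q(v)\ge\tfrac12Q(v)-C\,\frac{L\Lambda+t}m\qquad\text{for all }v\in B_1.$$

*Proof.* For $r>0$, let $T=\{v\in B_1:Q(v)\le r\}$, $Z=\sup_T|\hat Q-Q|$ and $R=m(r+Z)$. Condition on the sample and set $\theta=1/128$. Using pseudoinverses, define
$$S=\sum_j\Gamma_j^T\Gamma_j,\qquad M_j=S^{-1/2}\Gamma_j^T\Gamma_jS^{-1/2},\qquad\tau_j=\operatorname{tr}M_j.$$
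Then $\sum_j\tau_j\le k$. For $v\in T$ we have $\|\Gamma_jv\|^2=y^TM_jy$, where $y=S^{1/2}v$ and $\|y\|^2\le R$.

Call $j$ light if $\tau_j\le\theta^2/k$. The light indices satisfy
$$\mathbb E_\sigma\sup_T\sum_{j\text{ light}}\sigma_j\|\Gamma_jv\|^2\le R\,\mathbb E_\sigma\Big\|\sum_{j\text{ light}}\sigma_jM_j\Big\|_F\le R\Big(\sum_{j\text{ light}}\tau_j^2\Big)^{1/2}\le\theta R.$$
There are at most $\min\{m,k^2/\theta^2\}$ other indices. By Lemma A.3 they contribute at most $\theta R+CL\Lambda$.

Since $0\in T$, symmetrizing the two one-sided deviations gives
$$\mathbb EZ\le\frac4m\big(2\theta\,\mathbb ER+CL\Lambda\big)\le\frac{r+\mathbb EZ}{16}+\frac{CL\Lambda}m .$$
Thus $\mathbb EZ\le r/15+CL\Lambda/m$. On $T$ we have $\mathbb E\|\Gamma v\|^4\le r$. Theorem A.1(b) therefore gives $Z\le r/2$ with probability at least $1-e^{-t}$, if $r$ is a sufficiently large multiple of $(L\Lambda+t)/m$.

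On this event, suppose $v\in B_1$ has $Q(v)>r$. Applying the bound to $\sqrt{r/Q(v)}\,v\in T$ gives $\hat Q(v)\ge Q(v)/2$. If instead $Q(v)\le r$, the claim follows from $\hat Q(v)\ge0$. ∎

The next lemma treats the linear term. Like Tsybakov (2003) and Lecué (2013), we use Maurey's sampling argument. We apply it to the variance of the gradient, which yields the dependence on $\mathcal Q^*$.

**Lemma A.5.** *Let $\xi=\Gamma^T\Gamma\omega^*$, $\zeta=\mathbb E\xi-\frac1m\sum_j\Gamma_j^T\Gamma_j\omega^*$ and $n=m\mathcal Q^*$. For $t>0$, with probability at least $1-e^{-t}$,*
$$\langle\zeta,v\rangle\le\tfrac14Q(v)+C\,\frac{\Psi(k,n)+L+t}m\qquad\text{for all }v\in B_1.$$

*Proof.* Put $V(v)=\mathbb E\langle\xi,v\rangle^2$. For $v\in B_1$, the Cauchy–Schwarz inequality gives $|\langle\xi,v\rangle|\le1$ and $V(v)\le\min\{Q(v),\mathcal Q^*\}$. If $n=0$, then $\zeta=0$ almost surely, so assume $n>0$.

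*Case $k>\sqrt n$.* Let $s=\lceil s_*\rceil\le k$. There are at most $\binom{2k+s-1}s\le(3ek/s)^s$ averages $u$ of $s$ vectors from $\{\pm\mathbf e_i\}$. By Theorem A.1(a) and a union bound, with probability at least $1-e^{-t}$ all of them satisfy
$$\langle\zeta,u\rangle\le\tfrac14V(u)+\frac{3\,(s\log(3ek/s)+t)}m.$$
Any $v\in B_1$ is the mean of a random element of $\{\pm\mathbf e_i\}$. The average $u$ of $s$ independent copies has $\mathbb Eu=v$ and $\mathbb EV(u)\le V(v)+\mathcal Q^*/s$. Averaging the display gives
$$\langle\zeta,v\rangle\le\tfrac14V(v)+\frac{n/s+3s\log(3ek/s)+3t}m.$$
By (4), $n/s\le\Psi(k,n)$. Either $s=1$ or $s\le2s_*$, so (4) also gives $s\log(3ek/s)\le C(\Psi(k,n)+L)$.

*Case $k\le\sqrt n$.* Let $Z=\sup\{|\langle\zeta,v\rangle|:v\in B_1,\ V(v)\le r\}$ and $M=\mathbb E\xi\xi^T$. Almost surely $\zeta$ lies in the range of $M$, so
$$\mathbb EZ\le\sqrt{r\,\mathbb E\,\zeta^TM^+\zeta}\le\sqrt{rk/m}.$$
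For $r=C(k+t)/m$, Theorem A.1(b) gives $Z\le r/4$ with probability at least $1-e^{-t}$. If $V(v)>r$, rescaling gives $\langle\zeta,v\rangle\le\sqrt{rV(v)}/4\le V(v)/4$. Otherwise $\langle\zeta,v\rangle\le r/4$. Since $\Psi(k,n)=k$, the claim follows. ∎

*Proof of Theorem 4.2.* Apply Lemmas A.4 and A.5 with $t=\log(2/\delta)$, and call their remainder terms $r_1$ and $r_2$. For any minimizer $\hat\omega$, put $v=(\hat\omega-\omega^*)/2\in B_1$ and $b=\langle\mathbb E\xi,v\rangle$. By (3), $b\ge0$. On the intersection of the two events,
$$0\ge\tfrac14\big(\hat Q(\hat\omega)-\hat Q(\omega^*)\big)=b-\langle\zeta,v\rangle+\hat Q(v)\ge b+\tfrac14Q(v)-r_1-r_2.$$
Hence $\mathcal E(\hat\omega)=4b+4Q(v)\le16(r_1+r_2)$. Together with $\mathcal E\le1$, this proves the theorem. ∎

### Improved Weights

*Proof of Theorem 4.3.* Put $n=m\mathcal Q^*$ and $t=\log(4/\delta)$. Steps 1 and 2 are the standard small-loss and online-to-batch arguments (Srebro et al., 2010; Kakade and Tewari, 2008).

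*Step 1: regret.* Let $\ell_j=\|\Gamma_j\omega^{(j)}\|^2$ and $h_j=\Gamma_j^T\Gamma_j\omega^{(j)}$, so that $\|h_j\|_\infty^2\le\ell_j\le1$. Put $S=\sum_{j\le m_1}\ell_j$ and $S^*=\sum_{j\le m_1}\|\Gamma_j\omega^*\|^2$. The potential
$$P_j(\eta)=-\frac1\eta\log\Big(\frac1k\sum_{i=1}^ke^{-\eta\langle h_1+\dots+h_j,\,\mathbf e_i\rangle}\Big)$$
is nonincreasing in $\eta$, and $P_0=0$. Hoeffding's lemma gives
$$\langle h_j,\omega^{(j)}\rangle\le P_j(\eta_j)-P_{j-1}(\eta_j)+\eta_j\ell_j/2.$$
As the $\eta_j$ are nonincreasing, the potential differences sum to at most $P_{m_1}(\eta_{m_1})\le\sum_j\langle h_j,\omega^*\rangle+L/\eta_{m_1}$. Moreover, $1+\sum_{i<j}\ell_i\ge\sum_{i\le j}\ell_i$ implies $\sum_j\eta_j\ell_j\le2\sqrt{LS}$. By convexity,
$$S-S^*\le2\sum_j\langle h_j,\omega^{(j)}-\omega^*\rangle\le4\sqrt{L(1+S)}.$$
Solving this inequality gives $S-S^*\le C(\sqrt{LS^*}+L)$.

*Step 2: the gap of $\omega^b$.* Let $X_j=\ell_j-\|\Gamma_j\omega^*\|^2\in[-1,1]$. Given the past, $X_j$ has mean $\mathcal E(\omega^{(j)})$. By (3), its conditional second moment is at most $4Q(\omega^{(j)}-\omega^*)\le4\mathcal E(\omega^{(j)})$. Using $e^{-y}\le1-y+y^2$ for $|y|\le1$, we get
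$$\mathbb E\big[e^{-X_j/8}\mid\Gamma_1,\dots,\Gamma_{j-1}\big]\le e^{-\mathcal E(\omega^{(j)})/16}.$$
Iterating and applying Markov's inequality gives $\sum_j\mathcal E(\omega^{(j)})\le2(S-S^*)+16t$ with probability at least $1-e^{-t}$. By Theorem A.1(a), $S^*\le2n+2t$ with the same probability. On both events, convexity yields
$$\mathcal E(\omega^b)\le C(\sqrt{nL}+L+t)/m.$$

*Step 3: combination.* By Theorem 4.2, with probability at least $1-e^{-t}$,
$$\mathcal E(\omega^a)\le C(\Psi(k,n)+L\Lambda+t)/m.$$
If $n\le k$, then $\sqrt{nL}\le\sqrt2\,\Psi(k,n)$. If $n>k$, then $\Psi(k,n)\ge\sqrt k\ge cL\Lambda$. In either case, one of $\omega^a,\omega^b$ has gap at most $C(\Psi(k,n)+L+t)/m$.

Now condition on the first $m_1$ evaluations and apply Theorem 4.2 to the two-column matrix $(\Gamma\omega^a,\Gamma\omega^b)$. With probability at least $1-e^{-t}$,
$$Q(\tilde\omega)\le\min\{Q(\omega^a),Q(\omega^b)\}+C(1+t)/m.$$
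A union bound over the four events completes the proof. ∎

### Lower Bounds

Each construction consists of a finite set of features, functions $f^1,\dots,f^k$ on it with values in $[-1,1]$, a random feature $X$ and a target $Y\in[-1,1]$. We set
$$\phi^i=(1+f^i)/2,\qquad\gamma_1=\mathbf e_X^T,\qquad\gamma_2=(1+Y)/2.$$
Then $g=c_1=c_2=1$ and $\mathcal Q(\phi^\omega)=\frac14\mathbb E(f^\omega(X)-Y)^2$. A *null feature* is one at which $Y$ and all $f^i$ vanish. If fewer than $k$ functions are specified, some are repeated.

The next lemma is an elementary instance of the fact that random sign polytopes contain large sparse vectors (see Litvak et al., 2005).

**Lemma A.6.** *For integers $1\le s\le M$, let $K=\lceil2\cdot4^sM^2\log(4M^{s+1})\rceil$. There are $K+2M+1$ vectors in $[-1,1]^M$ whose convex hull contains $0$ and $\frac13\mathbf 1_S$ for every $S\subset\{1,\dots,M\}$ of size $s$.*

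*Proof.* Draw $a^1,\dots,a^K$ independently and uniformly from $\{\pm1\}^M$. For a given $S$, put $w_i=2^s/K$ if $a^i$ equals one on $S$, and $w_i=0$ otherwise. Then $\mathbb E\sum_iw_ia^i=\mathbf 1_S$.

By Hoeffding's inequality, each coordinate deviates from its mean by more than $1/M$ with probability at most $2\exp(-K/(2\cdot4^sM^2))$. A union bound over the at most $M^{s+1}$ pairs of a set and a coordinate gives a realization with no such deviation.

For this realization, $\|\mathbf 1_S-\sum_iw_ia^i\|_1\le1$ for every $S$. Any coordinate in $S$ shows that $\sum_iw_i\le2$. So the vectors $a^i$, the signed basis vectors and $0$ have the required property. ∎

*Proof of Theorem 4.4.* It suffices to obtain each summand separately, truncated at one, and then to use the problem belonging to the largest. The first three constructions are standard testing arguments and apply to every estimator. Each averages over a finite family of problems, so the stated probability is attained by one member.

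*The term $\log(1/\delta)$.* Take one feature of probability $p=1-(4\delta)^{1/m}$ and a null feature. Two functions take the values $\pm1$ at the first feature, and $Y$ agrees with one of them, chosen uniformly. Then $\mathcal Q^*=0$.

With probability $4\delta$ the first feature is not observed. Given this, the estimate there is off by at least one with probability at least $1/2$. So, with probability at least $2\delta$, the gap is at least $p/4\ge c\min\{1,\log(1/\delta)/m\}$.

*The term $L$.* Take $s=\lfloor\log_2k\rfloor$ features of probability $p=1/(4\max\{m,s\})$ each, and a null feature. The functions realize all $2^s$ sign patterns, and $Y$ agrees with a uniformly chosen one. Again $\mathcal Q^*=0$.

Each of the $s$ features is unobserved with probability at least $3/4$. The expected fraction of them at which the estimate is off by at least one is therefore at least $3/8$. This fraction is at least $1/8$ with probability at least $1/4$. The gap is then at least $ps/32\ge c\min\{1,L/m\}$.

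*The term $\Psi$.* Put $n=mq$. If $s_*<512$, then (4) gives $\Psi(k,n)\le CL$, and the previous construction suffices. Otherwise put $s=\lfloor s_*/512\rfloor$ and $b=\lfloor(k-1)/s\rfloor$, so that $b\ge k/(2s)\ge256$. Choose $s$ disjoint blocks of size $b$ in $\{1,\dots,k-1\}$.

With probability $1-q$, let $X$ be a null feature. Otherwise let $X$ be uniform on $\{\pm1\}^{k-1}$, with $f^i(X)=X_i$ for $i<k$ and $f^k=0$. Choose one index $\iota_l$ from each block, uniformly and independently, and put
$$\omega^\iota=\frac as\sum_{l=1}^s\mathbf e_{\iota_l}+(1-a)\mathbf e_k,\qquad a=\min\Big\{1,\ s\sqrt{\frac{\log b}{16n}}\Big\}.$$
At non-null features, let $Y\in\{\pm1\}$ have conditional mean $f^{\omega^\iota}(X)$. Then $\mathcal Q^*\le q/4$ and $\mathcal E(\omega)=\frac q4\sum_{i<k}(\omega_i-\omega_i^\iota)^2$.

Guess $\iota_l$ by a largest coordinate of the estimator in block $l$. A wrong guess contributes at least $a^2/(2s^2)$ to the last sum. Let $A$ be the event that at least half of the guesses are right.

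Let $\mathbb P$ be the joint law of $\iota$, the sample and the estimator. Let $\mathbb P_0$ be the corresponding law when all non-null targets are independent uniform signs. A sign with mean $y$ has divergence at most $y^2$ from a uniform sign, so
$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le\frac{na^2}s\le\frac{s\log b}{16},\qquad\mathbb P_0(A)\le2^sb^{-s/2}\le b^{-s/4}.$$
Theorem A.1(e) gives $\mathbb P(A)\le3/4$. Outside $A$, the gap is at least
$$\frac{qa^2}{16s}=\frac1{16m}\min\Big\{\frac ns,\ \frac{s\log b}{16}\Big\}\ge\frac{c\,\Psi(k,n)}m.$$
The last step uses (4), $s_*/1024\le s\le s_*$ and $\log b\ge\frac12\log(ek/s)$. This proves (a).

*The term $L\Lambda$ for empirical minimization.* By (a), we may assume that $\Lambda$ exceeds a large universal constant. Both $k$ and $m/L$ are then large. Put
$$s=\lfloor L/20\rfloor\ge4,\qquad b=\big\lfloor\min\{k,m/L\}^{1/10}\big\rfloor\ge2,\qquad M=4sb,\qquad p=1-b^{-1/m}.$$
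Then $\frac{\log b}{2m}\le p\le\frac{\log b}m$, and consequently $Mp\le1/2$ and $ps\ge cL\Lambda/m$. Since $4^s\le(2k)^{0.07}$ and $M\le Lk^{0.1}$, Lemma A.6 requires at most $k$ vectors.

Use these vectors as functions on the features $1,\dots,M$. Each of these features has probability $p$ and target $Y=0$. Add a feature $0$ with the remaining probability and target $Y=\tau$, where
$$\tau=\min\Big\{\sqrt q,\ \frac1{6M\sqrt m},\ \sqrt{\frac{ps}{504}}\Big\}.$$
Extend each function by $f(0)=\tau\bar f$, where $\bar f=\frac1M\sum_{r=1}^Mf(r)$. This relation is preserved by convex combinations. The zero function shows that $\mathcal Q^*\le\tau^2/4\le\min\{q,\,ps/2016\}$.

Let $U$ be the set of unobserved features in $\{1,\dots,M\}$, and let $m_0$ count the observations of feature $0$. We have $\mathbb E|U|=M/b=4s$. Since $(1-2p)^m\le(1-p)^{2m}$, also $\operatorname{Var}|U|\le4s$. By Chebyshev's inequality, the event
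$$s\le|U|\le7s,\qquad m_0\ge1$$
has probability at least $1-\frac19-2^{-m}\ge\frac12$.

On this event, let $f$ correspond to any empirical minimizer. Comparing it with $\frac13\mathbf 1_S$, for a set $S\subset U$ of size $s$, gives
$$\sum_{r\in\{1,\dots,M\}\setminus U}f(r)^2+m_0\tau^2(1-\bar f)^2\le m_0\tau^2\Big(1-\frac s{3M}\Big)^2.$$
It follows that $\sum_{r=1}^Mf(r)\ge s/3$, and that $|f(r)|\le\tau\sqrt m\le1/(6M)$ at each observed feature $r\ge1$. Hence $\sum_{r\in U}f(r)\ge s/6$. By the Cauchy–Schwarz inequality, $\sum_{r\in U}f(r)^2\ge s/252$.

Thus, with probability at least $1/2$, all empirical minimizers simultaneously satisfy
$$\mathcal E(\hat\omega)\ge\frac{ps}{1008}-\frac{ps}{2016}\ge\frac{cL\Lambda}m.$$
Together with (a), this proves (b). ∎
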